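# Superpolynomial Convergence of Warm-Restart Stochastic Gradient Descent by Step Sizes Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper shows that predetermined step sizes can remove the gradient noise of stochastic gradient descent (SGD) when the data are visited in a fixed order. No stored gradients, momentum, averaging, or interpolation assumption is used. For every least-squares problem, a periodic step size built from sine nodes reaches accuracy $\varepsilon$ in $\bar\kappa\exp(O((\ln\ln(\bar\kappa/\varepsilon))^2))$ epochs, where $\bar\kappa$ is a condition number. The error therefore decreases faster than every power of the number of epochs. When weight decay is one of the components, step sizes alone attain the optimal conjugate-gradient rate on quadratics, and a superpolynomial rate on smooth non-convex sums under the Polyak–Łojasiewicz (PL) condition. In contrast, every schedule confined to the usual range $[0,1/L]$ has a polynomial worst-case error on block least squares.

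**Keywords:** stochastic gradient descent; warm restarts; Kaczmarz method; convergence rate

**MSC:** 90C15; 90C26; 65F10

## 1. Introduction

Stochastic gradient descent (SGD) minimizes an average of losses by following one loss at a time. Unless the losses have a common minimizer, their gradients do not vanish at the solution. A constant step size then leaves a residual error, while a decaying step size removes that error slowly.

Much work has sought a better shape for the step size. Loshchilov and Hutter [2] introduced cosine steps with warm restarts, and Li et al. [3] analyzed cosine steps under the Polyak–Łojasiewicz (PL) condition. Soheil Shamaee and Fathi Hafshejani [1] proposed a sine step size, repeated in cycles of equal length, with an $O(T^{-2/3})$ bound under that condition. Their work raises a general question: how fast can SGD become if nothing but its step sizes is changed?

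With independent sampling, predetermined steps cannot give a mean squared error below order $1/N$ after $N$ updates (Section 4.3). We therefore consider $K$ passes in a fixed order. This is the incremental gradient method, and for least squares it is the relaxed Kaczmarz method. Its classical convergence theory requires the steps to tend to zero [4] and gives a squared error of $O(K^{-2})$ [5].

For constant steps, this order cannot be improved on strongly convex sums, even by choosing the permutations [6,7]; see [8] for a recent account. Safran and Shamir [9] conjectured that variable steps would not improve their bounds for shuffled quadratics. Rajput et al. [10] obtained exponential convergence in one dimension with permutations that depend on the functions, and left variable steps open. Linearly convergent methods such as [11–13] store vectors in addition to the iterate.

In deterministic optimization, unusual step sizes can replace momentum, fully on quadratics [14] and partly on convex functions [15]. We show that they can also do the work of variance reduction.

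### Contribution

The results of this paper are as follows:

- For every least-squares problem, we construct a warm-restart step size whose error after $K$ epochs is at most $\exp(-\exp(c\sqrt{\ln K}))$ at the ends of cycles. This is $o(K^{-q})$ for every $q$. The steps use only the row norms of the data (Theorem 1 and Corollary 1).
- For quadratic sums with a weight-decay component, positive steps attain the rate $\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^K$, and no steps attain a better one (Theorems 2 and 5).
- For non-convex PL sums with Lipschitz Hessians and a weight-decay component, non-negative steps give superpolynomial convergence (Theorem 3).
- Steps in $[0,1/L]$ cannot converge superpolynomially on the class of Theorem 1, whatever their shape and the data order (Theorem 4).

To our knowledge, these are the first superpolynomial rates on these classes for plain SGD with a predetermined order and predetermined steps.

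Several ingredients have earlier sources. The gradient flow of one squared residual is an SGD step [16], which connects SGD with splitting methods [17,18]. Splitting formulas of every order $p$ are classical [19,20]. They have exponentially many factors in $p$ and lead to a cost of $\exp(O(\sqrt{\ln(1/\varepsilon)}))$ [21], so they would already give a weaker form of Theorem 1. Our main tool, Lemma 3, doubles the order at each stage and needs only $p^{O(\ln p)}$ factors. The limiting argument of Section 3.3 is in the spirit of border complexity [22]. Theorem 4 is related to the order barrier for positive splittings [20,23] and to quadratic obstructions in control theory [24].

Section 2 gives the assumptions and the new step size. Section 3 proves the convergence results, Section 4 proves the lower bounds, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and products of maps act from right to left. The Chebyshev polynomial of degree $m$ is $\mathcal T_m$.

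## 2. Problem Formulation and Methodology

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$ by the iteration

$$x_t=x_{t-1}-\eta_t\nabla f_{i_t}(x_{t-1}).\tag{1}$$

An *epoch* consists of $n$ updates. In the *cyclic order*, every epoch visits $1,\dots,n$. In the *alternating order*, the epochs visit $1,\dots,n$ and $n,\dots,1$ in turn. All steps are fixed before the run, zero steps are allowed, and the output is the last iterate.

Each result uses some of the following assumptions.

**A1:** Each component is $f_i(x)=\frac12\|A_ix-b_i\|^2$, where $A_iA_i^\top=L_iI$ and $L_i>0$.

A single nonzero row $a_i^\top$ satisfies this with $L_i=\|a_i\|^2$, so A1 covers every least-squares problem. Under A1, $x^*$ is the minimizer nearest to $x_0$ and $\mu$ is the least positive eigenvalue of $\nabla^2f$. We put $\bar L=\frac1n\sum_iL_i$ and $\bar\kappa=\bar L/\mu\ge1$. We let $\sigma>0$ be any upper bound on $\frac1n\sum_i\|\nabla f_i(x^*)\|$.

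**A2:** The last component is $f_n(x)=\frac\lambda2\|x\|^2$ with $\lambda>0$. Every $f_i$ satisfies $\|\nabla f_i(0)\|\le G$ and has a $\rho$-Lipschitz Hessian of norm at most $M$. Here $G,M>0$.

This describes an $\ell_2$-regularized empirical risk in which the regularizer is visited as a separate component. Convexity is not required.

**A3:** The gradient of $f$ is $L$-Lipschitz, and $\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^*)$ for all $x$, where $\mu>0$ and $f^*=\inf f>-\infty$. We put $\kappa=L/\mu$.

### 2.1. New Step Size

Assume A1. For real $h$, let $S(h)$ be the map that visits $1,\dots,n$ with the steps

$$\eta_i(h)=\frac{1-e^{-L_ih/n}}{L_i}.\tag{2}$$

A step $\eta$ on $f_i$ multiplies $A_ix-b_i$ by $1-\eta L_i$ and preserves the component of $x$ in $\ker A_i$. Hence $S(h)^{-1}$ visits $n,\dots,1$ with the steps $\eta_i(-h)$. We call both maps *sweeps*.

Put $\nu=1/100$, and let $p\ge2$ be a power of two. Define the nodes

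$$s_a=1+\frac ap\quad(1\le a\le p),\qquad u_j=\sin\frac{(2j-2p-1)\pi}{4p}\quad(1\le j\le2p).$$

The $u_j$ are the zeros of $\mathcal T_{2p}$. Let $\ell_a$ be the Lagrange basis polynomials for $s_1,\dots,s_p$, and set

$$\omega_a=\int_0^\nu(s/s_a)^{p-1}\ell_a(s)\,ds.$$

Let $v_{a,1},\dots,v_{a,2p}$ be the zeros of the polynomial part of the Laurent series $\mathcal T_{2p}(z)e^{\omega_a/z}$. Lemmas 1 and 2 show that they lie in $[-1,1]$.

Starting from $W_2=S$, we define

$$D_p(s,t)=W_p(s+t)^{-1}W_p(t)W_p(s),$$

$$W_{2p}(\nu h)=W_p(\nu h)\prod_{a=1}^p\prod_{j=1}^{2p}D_p(s_ah,u_jh)\,D_p(s_ah,v_{a,j}h)^{-1}.\tag{3}$$

The double product may be taken in any fixed order. If $W_p$ were the exact gradient flow of $f$, each $D_p$ would be the identity. These factors thus contain only the error of $W_p$, and (3) combines them to cancel that error.

### 2.2. Algorithm

Write $V_p=p^{11+\log_2p}$. As in [1], one list of steps is repeated, and each cycle starts where the preceding one ended.

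**Algorithm 1** Warm-restart SGD with the recursive sine step size

> **Input:** $x_0$, the numbers $L_i$, a power of two $p\ge2$, and the number of cycles $l$.
>
> **Set:** $h=1/(2\bar LV_p)$. Expand $W_p(h)$ into sweeps by (3). Assign to each sweep one forward and one backward epoch, with zero steps in the unused epoch. Call the resulting steps $\eta_1,\dots,\eta_T$.
>
> **for** each of the $l$ cycles **do** $T$ updates (1) with these steps, in the alternating order.
>
> **Output:** the last iterate $\hat x$.

## 3. Convergence

We first treat least squares. We then turn to sums with a weight-decay component, beginning with quadratics.

### 3.1. Convergence for Least Squares

The first lemma shows that the weights $\omega_a$ form a quadrature rule and are exponentially small.

**Lemma 1.** *If all monomials of a polynomial $E$ have degrees in $[p,2p-1]$, then $E(\nu)=\sum_a\omega_aE'(s_a)$. Moreover, $|\omega_a|\le\frac12 9^{-p}$.*

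**Proof.** The polynomial $E'(s)/s^{p-1}$ has degree less than $p$. Interpolating it at the $s_a$, multiplying by $s^{p-1}$, and integrating over $[0,\nu]$ gives the identity. For $s\in[0,\nu]$,

$$|\ell_a(s)|\le\frac{(2p)^{p-1}}{(a-1)!\,(p-a)!}\le\frac{(4p)^{p-1}}{(p-1)!}\le\frac{(4e)^p}4.$$

Thus $|\omega_a|\le(4e\nu)^p/(4p)$, and $4e\nu<1/9$. □

Next, we express a small multiple of a derivative using only the coefficients $+1$ and $-1$. These are the coefficients that a map and its inverse can supply.

**Lemma 2.** *Let $|\omega|\le\frac12 3^{-m}$, and let $u_1,\dots,u_m$ be the zeros of $\mathcal T_m$. The polynomial part $Q$ of $\mathcal T_m(z)e^{\omega/z}$ has $m$ zeros $v_1,\dots,v_m$ in $[-1,1]$. Every polynomial $q$ of degree at most $m$ satisfies*

$$\sum_{j=1}^m\big(q(u_j)-q(v_j)\big)=\omega q'(0).$$

**Proof.** By the three-term recurrence, the absolute values of the coefficients of $\mathcal T_m$ sum to at most $3^m$. Hence $|Q-\mathcal T_m|\le3^m(e^{|\omega|}-1)<1$ on $[-1,1]$. It follows that $Q$ alternates in sign at the $m+1$ extremal points of $\mathcal T_m$, which locates its zeros.

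The two polynomials have the same leading coefficient, and $Q/\mathcal T_m=e^{\omega/z}+O(z^{-m-1})$ as $z\to\infty$. Taking logarithms gives

$$\sum_{k\ge1}\frac1{kz^k}\sum_{j=1}^m(u_j^k-v_j^k)=\frac\omega z+O(z^{-m-1}).$$

This proves the identity for $q(z)=z^k$ with $1\le k\le m$. For constants it is immediate. □

Both identities hold entrywise for matrix polynomials. We use them to show that (3) doubles the order of accuracy.

**Lemma 3.** *Let $B_1,\dots,B_n$ be square matrices with sum $B$. Put $S(h)=e^{hB_n}\cdots e^{hB_1}$, and define $W_p$ by (3). Then*

$$W_p(h)=e^{hB}+O(h^p)\qquad(h\to0).$$

*Furthermore, $W_p(h)$ is a product of at most $V_p$ factors $S(\gamma_rh)^{\pm1}$. The real numbers $\gamma_r$ do not depend on the matrices, and $\sum_r|\gamma_r|\le V_p$.*

**Proof.** The claims hold for $p=2$. Assume them for $p$, and put $U(s)=e^{-sB}W_p(s)$. The Taylor series of $U(s)-I$ and $D_p(s,t)-I$ contain only terms of total degree at least $p$. Let $E(s)$ and $\Psi(s,t)$ be their respective parts of total degree less than $2p$.

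Since $W_p(0)=I$ and $W_p'(0)=B$,

$$\partial_tD_p(s,0)=-W_p(s)^{-1}\big(W_p'(s)-BW_p(s)\big)=-U(s)^{-1}U'(s).$$

The right side is $-U'(s)+O(s^{2p-1})$. Comparing terms of degree at most $2p-2$ yields

$$\partial_t\Psi(s,0)=-E'(s).\tag{4}$$

We apply Lemma 2 with $m=2p$ to $t\mapsto\Psi(s_ah,th)$, then (4), and then Lemma 1 to $s\mapsto E(sh)$. This gives

$$\sum_{a,j}\big(\Psi(s_ah,u_jh)-\Psi(s_ah,v_{a,j}h)\big)=-\sum_a\omega_ahE'(s_ah)=-E(\nu h).\tag{5}$$

By (3), $e^{-\nu hB}W_{2p}(\nu h)$ is a product of $U(\nu h)$ and the factors $D_p^{\pm1}$. Each is $I+O(h^p)$, so all cross terms are $O(h^{2p})$. Also, $D_p^{-1}=I-\Psi+O(h^{2p})$. The product therefore equals $I+E(\nu h)$ plus the left side of (5), up to $O(h^{2p})$. By (5), it is $I+O(h^{2p})$.

Finally, (3) uses $1+12p^2$ copies of $W_p^{\pm1}$. The three arguments in each $D_p$ have absolute sum at most $6|h|$. Hence $\sum_r|\gamma_r|$ grows by a factor of at most $1+24p^2/\nu$. Both growth factors are at most $2^{12}p^2=V_{2p}/V_p$. □

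We can now prove the main theorem.

**Theorem 1.** *Under A1, if $p!\ge32\bar\kappa V_p$, the output of Algorithm 1 satisfies*

$$\|\hat x-x^*\|\le\exp\Big(-\frac l{4\bar\kappa V_p}\Big)\|x_0-x^*\|+\frac{16V_p}{p!}\frac\sigma\mu.\tag{6}$$

*Consequently, for $0<\varepsilon\le1/16$, the error is at most $\varepsilon(\|x_0-x^*\|+\sigma/\mu)$ after*

$$K\le\bar\kappa\exp\!\big(C(\ln\ln(\bar\kappa/\varepsilon))^2\big)$$

*epochs, where $C$ is an absolute constant. All steps satisfy $|\eta_t|\le1/L_{i_t}$.*

*The same output can be obtained in at most $nK$ cyclic epochs with $0\le\eta_t\le3/L_{i_t}$.*

**Proof.** Let $\mathcal V$ be the span of all rows of the $A_i$, so that $x_t-x^*\in\mathcal V$. Put $R=\sigma/\bar L$ and represent $x$ by $(x-x^*,R)$. On $\mathcal V\times\mathbb R$, with the norm $\max(\|y\|,|s|)$, define

$$B_i(y,s)=-\frac1n\Big(A_i^\top A_iy+\frac sR\nabla f_i(x^*),\ 0\Big).$$

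In the induced operator norm, $\sum_i\|B_i\|\le2\bar L$. Moreover, $B(y,s)=(-\nabla^2f\,y,0)$.

The matrix $e^{hB_i}$ represents the flow of $\dot x=-\nabla f_i(x)/n$ for time $h$. Since $A_i^\top A_iA_i^\top=L_iA_i^\top$, this flow multiplies $\nabla f_i$ by $e^{-L_ih/n}$. Integration shows that it is exactly the step (2). Thus Lemma 3 applies to the sweeps.

For $h=1/(2\bar LV_p)$, the matrix $W_p(h)$ is a product of exponentials whose exponents have total norm at most one. Hence the coefficient of $z^j$ in $W_p(zh)$ has norm at most $1/j!$. The same is true for $e^{zhB}$. The coefficients agree for $j<p$, so

$$\|W_p(h)-e^{hB}\|\le2\sum_{j\ge p}\frac1{j!}\le\frac4{p!}.$$

One cycle $x\mapsto x^+$ therefore satisfies

$$\|x^+-x^*\|\le\Big(e^{-\mu h}+\frac4{p!}\Big)\|x-x^*\|+\frac{4R}{p!}.$$

Here $\mu h=1/(2\bar\kappa V_p)\le1/2$, so $e^{-\mu h}\le1-3\mu h/4$. By hypothesis, $4/p!\le\mu h/4$. The contraction factor is thus at most $1-\mu h/2$, and summing the geometric series gives (6).

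Choose the least power of two $p\ge2$ with $p!\ge32\bar\kappa V_p/\varepsilon$, and take $l=\lceil4\bar\kappa V_p\ln(1/\varepsilon)\rceil$. Then $p=O(\ln(\bar\kappa/\varepsilon))$ and $K\le2V_pl$, which proves the epoch bound.

In every sweep, $|L_i\gamma_rh/n|\le1/2$. Thus $\theta_t=1-\eta_tL_{i_t}$ lies in $[e^{-1/2},e^{1/2}]$, and $|\eta_t|\le1/L_{i_t}$. A negative step equals two consecutive steps on the same component, of sizes $2/L_{i_t}$ and $(1+\theta_t)/L_{i_t}$, because $(-1)(-\theta_t)=\theta_t$. Placing each update in its own cyclic epoch uses at most $2n$ epochs per sweep. □

This construction does not amplify errors in the updates. The remainder of a cycle has Lipschitz constant at most $e^{1/2}$, and full cycles are nonexpansive. An error in one update therefore reaches the output multiplied by less than two.

The next result removes the need to know $\mu$ or the target accuracy.

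**Corollary 1.** *Run Algorithm 1 successively with $p=2,4,8,\dots$ and $l=p^2V_p$. There is an absolute constant $c>0$ such that, on every problem satisfying A1,*

$$\|x_{nK}-x^*\|\le\exp\!\big(-\exp(c\sqrt{\ln K})\big)$$

*for all sufficiently large $K$ at which a cycle ends.*

**Proof.** Inequality (6) applies to all sufficiently late stages, with contraction factor $e^{-p^2/(4\bar\kappa)}$. The errors at the ends of stages are therefore bounded. A second application shows that the error after stage $p$ is $o(e^{-p})$. By (6), it remains $o(e^{-p})$ at every cycle end of stage $2p$. During that stage, $\ln K=O(\ln^2p)$. □

### 3.2. Linear Convergence with Weight Decay

Under A2, a step $\eta$ on $f_n$ multiplies the whole iterate by $1-\lambda\eta$. This allows a linear rate with one long step per epoch.

Let $0<\mu<L$, $\kappa=L/\mu$, and $\zeta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We recall Chebyshev's theorem [25]:

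$$\min_{\deg P\le K,\ P(0)=1}\ \max_{z\in[\mu,L]}|P(z)|=\frac{2\zeta^K}{1+\zeta^{2K}}.\tag{7}$$

The minimizing polynomial has $K$ zeros in $[\mu,L]$.

**Theorem 2.** *Assume A2, with quadratic components and $\mu I\preceq\nabla^2f\preceq LI$. For every even $K\ge2$, there are positive steps, depending only on $n,\lambda,G,M,\mu,L,K$, for which cyclic SGD from $x_0=0$ satisfies*

$$\|x_{nK}-x^*\|\le3\zeta^KG/\mu.$$

**Proof.** Put $H=\nabla^2f$. An epoch with constant step $\delta/n$ is an affine map

$$g_\delta(x)=Jx+\delta b_\delta,\qquad J=I-\delta H_\delta.$$

Expanding the product of the $n$ updates gives $H_\delta=H+O(\delta)$ and $b_\delta=Hx^*+O(\delta)$, uniformly over the class. For $0<\delta<n/\lambda$ and any $\theta<0$, the map $\theta g_\delta$ is also an epoch with positive steps. Indeed, we only change the last step so that $1-\lambda\eta=\theta(1-\lambda\delta/n)$.

Write the minimizer in (7) as $1-zq(z)$. Since $K$ is even, the leading coefficient $q_{K-1}$ of $q$ is negative. Expand

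$$\delta^{-1}q\big((1-w)/\delta\big)=\sum_{j=0}^{K-1}c_jw^j.$$

As $\delta\to0$, we have $c_j\sim(-1)^j\binom{K-1}jq_{K-1}\delta^{-K}$. Hence, for small $\delta$, the numbers $\theta_K=c_0$ and $\theta_{K-j}=c_j/c_{j-1}$, $1\le j<K$, are all negative. Using $\theta_kg_\delta$ as epoch $k$ gives

$$x_{nK}=\sum_{j=0}^{K-1}c_jJ^j\delta b_\delta=q(H_\delta)b_\delta.$$

This tends uniformly to $q(H)Hx^*$. By (7), the limit is within $2\zeta^K\|x^*\|\le2\zeta^KG/\mu$ of $x^*$. A sufficiently small $\delta$ proves the claim. □

### 3.3. Convergence Results with the PL Condition

We now allow non-convex components. Fix $n$ and the constants in A2 and A3. The vectors and maps in this subsection may depend on the problem, but the steps may not.

A map $\Phi$ has *cost at most $K$* if, for every $R,\varepsilon>0$, one schedule of $K$ cyclic epochs with non-negative steps approximates $\Phi(x)$ within $\varepsilon$, for all $\|x\|\le R$ and all problems in the class.

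A limit that is uniform over the class and over bounded sets preserves a cost bound. Cost is also subadditive under composition. To see this, note that a fixed schedule is uniformly Lipschitz and uniformly bounded on bounded sets. We may therefore approximate the outer map first, and then approximate the inner map as accurately as that schedule requires.

Let $\mathcal C(y)$ denote the cost of the translation $\tau_y(x)=x+y$. The following lemma shows that a Newton-type update increases this cost by a controlled factor.

**Lemma 4.** *There is an absolute constant $C_1$ such that, for every fixed real polynomial $q$ of degree less than $k$,*

$$1+\mathcal C\big(y-q(\nabla^2f(y))\nabla f(y)\big)\le C_1nk\,(1+\mathcal C(y)).$$

**Proof.** We may assume that $\Lambda=1+\mathcal C(y)$ is finite. Then $y$ is uniformly bounded over the class.

For $\eta\ge0$, the map $F_{i,\eta}(x)=x-\eta\nabla f_i(x)$ costs at most one. Two steps on $f_n$ can multiply $x$ by any real number. Conjugating a translation by such a multiplication shows that $\mathcal C(\theta y)\le\mathcal C(y)+4$ for every real $\theta$.

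As $s\downarrow0$,

$$\frac{F_{i,s}(y+sx)-y}s\longrightarrow x-\nabla f_i(y).$$

The left side is a composition of two translations, two multiplications, and one update. Hence $\mathcal C(\nabla f_i(y))=O(\Lambda)$. It follows that $\mathcal C(F_{i,\eta}(y))=O(\Lambda)$, and that $u=\nabla f(y)$ satisfies $\mathcal C(u)=O(n\Lambda)$.

Similarly, for fixed $\eta\ge0$,

$$\frac{F_{i,\eta}(y+sx)-F_{i,\eta}(y)}s\longrightarrow\big(I-\eta\nabla^2f_i(y)\big)x.$$

Both limits are uniform by A2. Thus the linear map $J=\prod_i\big(I-\frac\delta n\nabla^2f_i(y)\big)$ costs $O(n\Lambda)$ for every $\delta>0$.

Write $q((1-w)/\delta)=\sum_{j<k}c_jw^j$. The composition $\tau_{c_0u}J\tau_{c_1u}J\cdots J\tau_{c_{k-1}u}$ costs $O(nk\Lambda)$ and sends $x$ to

$$J^{k-1}x+q\big((I-J)/\delta\big)u.$$

As $\delta\downarrow0$, this tends uniformly to $x+q(\nabla^2f(y))u$. Reversing the sign of this translation and composing with $\tau_y$ completes the proof. □

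Put $r(x)=\sqrt{f(x)-f^*}$. We next show that the updates of Lemma 4 converge superlinearly, even when the Hessian is singular.

**Lemma 5.** *There is $s_0=s_0(L,\mu,\rho)\ge1$ with the following property. For $s\ge s_0$, let $k=\lceil2\kappa s\rceil$ and $q(z)=\frac1L\sum_{j=0}^{k-1}(1-z/L)^j$. If $r(y)\le e^{-s}$, then*

$$r\big(y-q(\nabla^2f(y))\nabla f(y)\big)\le e^{-3s/2}.$$

**Proof.** Smoothness gives $\|\nabla f\|\le\sqrt{2L}\,r$, so $r$ is $\sqrt{L/2}$-Lipschitz. Let $y_j$ be the gradient descent iterates from $y$ with step $1/L$. By A3, $r(y_j)\le e^{-j/(2\kappa)}e^{-s}$. Their total path length is therefore at most

$$\Delta=4\kappa\sqrt{2/L}\,e^{-s}.$$

They converge to a global minimizer within distance $\Delta$ of $y$. Consequently, $H=\nabla^2f(y)$ satisfies $-\rho\Delta I\preceq H\preceq LI$.

Define $z_0=y$ and $z_{j+1}=z_j-\frac1L\big(\nabla f(y)+H(z_j-y)\big)$. Then $z_k=y-q(H)\nabla f(y)$, and Taylor's formula gives

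$$\|y_{j+1}-z_{j+1}\|\le\Big(1+\frac{\rho\Delta}L\Big)\|y_j-z_j\|+\frac{\rho\Delta^2}{2L}.$$

Hence $\|y_k-z_k\|\le ke^{k\rho\Delta/L}\rho\Delta^2/(2L)=O(se^{-2s})$, with constants depending only on $L,\mu,\rho$. Since $r(y_k)\le e^{-2s}$, we obtain $r(z_k)=O(se^{-2s})$. This is at most $e^{-3s/2}$ for large $s$. □

Combining the two lemmas gives the non-convex result.

**Theorem 3.** *Under A2 and A3, for every $0<\varepsilon\le1/16$, there are predetermined non-negative steps for which cyclic SGD from $x_0=0$ satisfies $f(x_{nK})-f^*\le\varepsilon$, with*

$$K\le C_0\exp\!\big(C(\ln\ln(1/\varepsilon))^2\big).$$

*Here $C$ is absolute, and $C_0$ depends only on $n$ and the constants in A2 and A3. The steps depend only on these quantities and on $\varepsilon$.*

**Proof.** We have $\mathcal C(0)=0$ and $r(0)^2\le G^2/(2\mu)$. A number of gradient descent steps independent of $\varepsilon$ therefore gives a point with $r\le e^{-s_0}$. By Lemma 4 with $q=1/L$, its cost is independent of $\varepsilon$.

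Now apply Lemma 5 with $s=s_0,\frac32s_0,\dots$, as long as $s<\ln(1/\varepsilon)$. There are $O(\ln\ln(1/\varepsilon))$ rounds. Each multiplies $1+\mathcal C$ by $O(n\kappa\ln(1/\varepsilon))$. Since

$$\ln(n\kappa)\ln\ln(1/\varepsilon)\le\ln^2(n\kappa)+(\ln\ln(1/\varepsilon))^2,$$

the final point $y$ has the stated cost, and $r(y)\le\varepsilon$. Choose a schedule that approximates $\tau_y(0)$ within $\varepsilon\sqrt{2/L}$. Its output has $r\le2\varepsilon$, and $4\varepsilon^2\le\varepsilon$. □

## 4. Lower Bounds

This section shows that Theorem 1 requires steps outside the usual range, and that the rate in Theorem 2 is optimal.

### 4.1. Step Sizes in the Usual Range

The analysis in [1] takes $0\le\eta_t\le1/L$. We consider all such schedules, with $L$ the common smoothness constant of the components. We first need a derivative estimate.

**Lemma 6.** *Let $F(\alpha)$ be a real trigonometric polynomial of degree at most $N$ in $2\alpha$, where $N\ge1$. If $|F|\le\varepsilon$ on $[-\pi/4,\pi/4]$, then $|F'(0)|\le5N\varepsilon$.*

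**Proof.** The function $\frac12(F(\alpha)-F(-\alpha))\cos\alpha$ equals $Q(\sin\alpha)$ for a polynomial $Q$ of degree at most $2N+1$, and $Q'(0)=F'(0)$. Bernstein's inequality [25] states that $|Q'(0)|\le a^{-1}\deg Q\cdot\max_{[-a,a]}|Q|$. Take $a=1/\sqrt2$. □

**Theorem 4.** *Fix any indices $i_1,\dots,i_N\in\{1,2,3\}$ and any steps $\eta_1,\dots,\eta_N\in[0,1]$. There is a problem satisfying A1 with $n=d=3$, $L_i=1$, $\sigma=1$, and $\bar\kappa\le8$, and a point with $\|x_0-x^*\|\le1$, such that*

$$\|x_N-x^*\|\ge2^{-25}N^{-6}.$$

**Proof.** Let $(i,j,k)$ be any ordering of $(1,2,3)$, and let $|\alpha|,|\beta|\le\pi/4$. Take $f_i,f_j,f_k$ to be half the squared distances to the respective lines

$$e_1+\mathbb R(0,\cos\beta,\sin\beta),\qquad-e_1+\mathbb R(0,\cos\beta,-\sin\beta),\qquad\mathbb Rv,$$

where $v=(\cos\alpha,\sin\alpha,0)$. Their gradients at zero are $-e_1,e_1,0$. Also,

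$$3(I-\nabla^2f)\preceq\operatorname{diag}(0,2,2)+vv^\top\preceq\tfrac{3+\sqrt5}2I.$$

Thus $x^*=0$ and $\mu>1/8$. Suppose, for a contradiction, that the error is at most $\varepsilon=2^{-25}N^{-6}$ for all these problems and all $\|x_0\|\le1$.

Set $\theta_t=1-\eta_t$, $\Theta_t=\prod_{s>t}\theta_s$, and $\pi_t=\eta_t\Theta_t=\Theta_t-\Theta_{t-1}\ge0$. For $\alpha=\beta=0$ and $x_0=e_3$, the third coordinate of $x_N$ is $\Theta_0$. Therefore

$$\tfrac12\le1-\Theta_0=\sum_t\pi_t\le1.\tag{8}$$

Now start at $x_0=0$. At $\alpha=\beta=0$, define

$$X_t=(x_t)_1,\qquad Y_t=\partial_\alpha(x_t)_2,\qquad Z_t=\partial_\alpha\partial_\beta(x_t)_3.$$

Each update sends $x$ to $\theta x+\eta\Pi x$, where $\Pi$ is the projection onto the chosen line. Differentiation gives

$$(X,Y,Z)\mapsto\begin{cases}(\theta X+\eta,\ Y,\ \theta Z+\eta Y)&\text{on }f_i,\\(\theta X-\eta,\ Y,\ \theta Z-\eta Y)&\text{on }f_j,\\(X,\ \theta Y+\eta X,\ \theta Z)&\text{on }f_k.\end{cases}$$

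Every update multiplies $XY-Z$ by $\theta$, and an update on $f_k$ also adds $\eta X^2$.

The coordinates of $x_N$ are trigonometric polynomials of degree at most $N$ in each of $2\alpha$ and $2\beta$. Hence $|X_N|\le\varepsilon$, and Lemma 6 gives $|Y_N|\le5N\varepsilon$ and $|Z_N|\le25N^2\varepsilon$. With $\gamma=\sqrt{30N^2\varepsilon}$, we obtain

$$\sum_{t:i_t=k}\pi_tX_t^2=X_NY_N-Z_N\le\gamma^2.$$

By the Cauchy–Schwarz inequality and (8), $\sum_{t:i_t=k}\pi_t|X_t|\le\gamma$.

Put $m_r(t)=\sum_{s\le t,\,i_s=r}\pi_s$ for $r=1,2,3$. The increments of $\Theta_tX_t$ on the three components are $\pi_t$, $-\pi_t$, and $\pi_tX_t$. Thus $|\Theta_tX_t-(m_i(t)-m_j(t))|\le\gamma$. For every ordering $(i,j,k)$, it follows that

$$\sum_{t:i_t=k}\pi_t|m_i(t)-m_j(t)|\le2\gamma,\qquad|m_i(N)-m_j(N)|\le2\gamma.\tag{9}$$

Interpolate the path $(m_1,m_2,m_3)$ linearly, and call its sorted coordinates $a\ge b\ge c$. All three are nondecreasing. When $b$ increases, $a$ and $c$ are the two resting coordinates. Summing (9) over $k$ therefore gives $\int(a-c)\,db\le6\gamma$. Moreover,

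$$d\big[(b-c)^2\big]\le2(a-c)\,db,\qquad-d\big[(a-b)^2\big]\le2(a-c)\,db.$$

Integrate the first inequality from the start of the path, and the second up to its end. At all times, $(b-c)^2\le12\gamma$ and $(a-b)^2\le12\gamma+4\gamma^2\le16\gamma$. Hence $a-c\le8\sqrt\gamma$.

Since only one coordinate moves in each update, $\pi_t\le16\sqrt\gamma<1/(2N)$ for every $t$. This contradicts (8). □

Thus steps in $[0,1/L_i]$ give at best a polynomial rate under A1, with or without restarts. By Theorem 1, either $[-1/L_i,1/L_i]$ or $[0,3/L_i]$ is enough for a superpolynomial rate.

### 4.2. Arbitrary Step Sizes

The last bound is the classical polynomial argument applied to a single component.

**Theorem 5.** *In the class of Theorem 2, let $n\ge2$ and $M\ge nL+\lambda$. For any predetermined real steps, there is a problem on which $K$ cyclic epochs from zero leave an error of at least $\zeta^KG/(nL)$.*

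**Proof.** For $z\in[\mu,L]$, take $f_1(x)=\frac12(nz-\lambda)x^2-Gx$ and $f_2=\dots=f_{n-1}=0$. Then $f''=z$ and $x^*=G/(nz)$. The output is $Gq(z)/n$ for a polynomial $q$ of degree less than $K$. The error is $G|1-zq(z)|/(nz)$, so (7) proves the claim. □

### 4.3. Limitations

The results concern convergence rates, and we report no experiments. The constants in Theorem 1 are far too large for practical use. The schedules in Theorems 2 and 3 use very long steps and rely on cancellation in exact arithmetic. The constant $C_0$ in Theorem 3 can be exponential in $\kappa$. Theorem 4 uses blocks of two rows, and its exponent is not claimed to be sharp.

Control of the data order is necessary for predetermined steps. Sample $f_{1,2}(x)=\frac12(x\mp1)^2$ independently and uniformly, starting from $x_0=1$. In the notation of Section 4.1, for any real steps,

$$\mathbb E\,x_N^2=\Theta_0^2+\sum_t\pi_t^2\ge\frac1{N+1},$$

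because $\Theta_0+\sum_t\pi_t=1$.

## 5. Conclusions

Polynomial convergence is not an intrinsic limit of fixed-order SGD. A recursive step size built from sine nodes gives superpolynomial convergence on every least-squares problem. With a weight-decay component, step sizes alone give the optimal linear rate on quadratics and superpolynomial convergence under the PL condition. On block least squares, such rates are impossible within the usual range of steps.

Three questions remain open. The first is whether step sizes alone can give linear convergence for unregularized least squares. The second is whether steps in $[0,2/L_i]$ suffice for a superpolynomial rate. The third is whether Theorem 3 holds without the weight-decay component.
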